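\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\mathrm{poly}}

\title{Homotopy continuation for scalar analytic interpolation with degree constraint: exponentially long paths and a nearly linear arithmetic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar analytic interpolants of degree at most $n$ with prescribed spectral zeros are usually computed by continuation, deforming either the data in the Covariance Extension Equation or the spectral zeros. We prove that both paths can be exponentially long. There are real problems of polynomial bit size, with a well-conditioned normalized Pick matrix and nodes exponentially close to the unit circle, for which every curve following either path within a fixed small tolerance visits $2^{\Omega(n)}$ well-separated frequency responses. We then give a different continuation method, which allows derivative constraints. It computes an exact interpolant within $\varepsilon$ of the desired one in $n\log^{O(1)}(\kappa/\varepsilon)$ operations of exact real arithmetic with elementary functions. Here $\kappa$ is a given bound on $n$ and on the conditioning of the nodes, the Pick matrix and the prescribed numerator.
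\end{abstract}

\section{Introduction}

The following problem recurs in robust control and spectral estimation. Given nodes $z_0=0,z_1,\dots,z_n$ in the open unit disc $\D$, find a rational function $f$ of degree at most $n$ that takes prescribed values at the nodes and is analytic with positive real part on the closed disc. At a node listed $k$ times, the first $k-1$ derivatives are prescribed as well. We normalize by $f(0)=\frac12$.

When all nodes are at the origin, this is Kalman's rational covariance extension problem \cite{Kalman,G87,BLGM}. For distinct nodes it is Nevanlinna--Pick interpolation with degree constraint \cite{BGL}, and derivative constraints are treated in \cite{BLN,BGLM}. In each case the solutions are parameterized by $n$ spectral zeros. The central solution is found from linear equations, but a general choice of spectral zeros leads to nonlinear ones.

These equations can be solved by convex optimization, where Newton's method runs into difficulty if poles approach the unit circle. Enqvist \cite{Enqvist} and Nagamune \cite{Nagamune} therefore deform the spectral zeros, starting from the central solution. Cui and Lindquist \cite{CL18,CL20} keep the spectral zeros fixed and scale the data in the Covariance Extension Equation (CEE), a Riccati-type equation introduced in \cite{BL97}. They show that their path has no turning points or bifurcations, and their examples indicate that it is easy to follow even with poles near the circle. This leaves two questions. Is such a path always easy to follow? And how much must it cost to choose the spectral zeros freely?

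We answer the first question negatively for both homotopies (Theorem~\ref{thm:lower}). The examples have distinct nodes that approach the circle geometrically. Each node and its spectral zero act on the frequency response as a twist map of the disc, and alternating between two data values creates a horseshoe. The obstruction is topological, so it also applies to curves that follow the path only within a small fixed tolerance.

For the second question, we show that $n$ times a power of a logarithm suffices in exact arithmetic (Theorem~\ref{thm:upper}). The logarithm involves $n$, the accuracy, the distance of the nodes to the circle, the conditioning of the Pick matrix and the dynamic range of the numerator. Nothing is assumed about the poles of the solution. Since the input has size of order $n$, the bound is optimal up to the logarithmic factor.

Section~\ref{sec:cee} recalls the CEE and the two homotopies. Section~\ref{sec:cascade} constructs the examples. Section~\ref{sec:main} states the two theorems and proves the first, and Section~\ref{sec:fast} proves the second. Section~\ref{sec:compare} draws some consequences and compares with other methods.

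\section{The Covariance Extension Equation and its homotopies}\label{sec:cee}

Integrals without a differential are means over the unit circle $\T$. Put
\[
\tau(z)=\prod_{j=1}^n(1-\bar z_jz),\qquad B(z)=\frac{\prod_{j=0}^n(z-z_j)}{\tau(z)},\qquad
K=\{p/\tau:\deg p\le n\}=H^2\ominus BH^2 .
\]
The number
\begin{equation}\label{mu}
\mu=\min\Big\{\int |h|^2\,2\re f:\ h\in K,\ \|h\|_2=1\Big\}
\end{equation}
is the same for all bounded analytic $f$ with the given data. It is the least eigenvalue of the Pick matrix in an orthonormal basis of $K$, and we assume $\mu>0$.

Let $\sigma$ be a polynomial of degree at most $n$ with $\sigma(0)=1$ and no zeros in $\overline\D$. The \emph{spectral zeros} are the roots of $z^n\overline{\sigma(1/\bar z)}$. The \emph{numerator} $\Psi$ is the multiple of $|\sigma/\tau|^2$ on $\T$ with $\Psi(-1)=1$. We use the following known theorem \cite{BGL,BGLM}. There is exactly one pair $(a,b)$ of polynomials of degree at most $n$, with $a(0)=b(0)=1$ and $a$ zero-free in $\overline\D$, such that $f=b/(2a)$ interpolates the data and
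\begin{equation}\label{ab}
\re(b\bar a)=\rho^2|\sigma|^2\quad\text{on }\T\text{, for some }\rho>0 .
\end{equation}
For real problems the pair is real and depends continuously on the data and on $\sigma$.

For real problems, identify $a,b,\sigma$ with their vectors of nonconstant coefficients. Let $\Gamma$ be the companion matrix of $\sigma$ and $h$ the first unit vector. It is shown in \cite{CL18} that the data determine $(u,U)$ such that, for $\lambda=1$,
\begin{equation}\label{p2ab}
a=(I-\lambda U)(\Gamma Ph+\sigma)-\lambda u,\qquad b=(I+\lambda U)(\Gamma Ph+\sigma)+\lambda u ,
\end{equation}
where $P\ge0$, $h^\top Ph<1$, solves the CEE
\[
P=\Gamma(P-Phh^\top P)\Gamma^\top+\lambda^2(u+U\sigma+U\Gamma Ph)(u+U\sigma+U\Gamma Ph)^\top .
\]
Conversely, $P$ is obtained by summing $\rho^2\sigma\sigma^\top-\frac12(ab^\top+ba^\top)$ along diagonals. We therefore regard $(a,b)$ as the solution of the CEE.

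Write $S=(2f-1)/(2f+1)$ for the associated Schur function. The two homotopies, with $0\le\lambda\le1$, are as follows.
\begin{itemize}
\item[(A)] The data of $S$ are multiplied by $\lambda$, and the numerator is $\Psi_\lambda=\Psi$ \cite{CL18,CL20}. This is the family \eqref{p2ab}.
\item[(B)] The data are fixed, and the numerator is $\Psi_\lambda=1-\lambda+\lambda\Psi$ \cite{Enqvist,Nagamune,BLN}.
\end{itemize}

A numerical method stays near its path rather than on it. Suppose that the nodes are distinct. Consider a continuous curve $t\mapsto(\lambda(t),a_t,b_t)$, where $\lambda(t)\in[0,1]$ goes from $0$ to $1$, not necessarily monotonically. Here $a_t,b_t$ are real polynomials of degree at most $n$, with $a_t(0)=b_t(0)=1$ and $a_t$ zero-free in $\overline\D$. Put $S_t=(b_t-a_t)/(b_t+a_t)$. We say that the curve \emph{follows the homotopy with tolerance $\eta$} if each $S_t(z_j)$ is within $\eta$ of the value prescribed at $\lambda(t)$, and
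\begin{equation}\label{tol}
\Big|\frac{\re(b_t\bar a_t)}{\rho_t^2|\tau|^2\Psi_{\lambda(t)}}-1\Big|\le\eta\quad\text{on }\T\text{, for some }\rho_t>0 .
\end{equation}

\section{A cascade of first-order interpolation problems}\label{sec:cascade}

Let $M_v(w)=(w-v)/(1-\bar vw)$, and let $[v,w]=|M_v(w)|$ be the pseudohyperbolic distance.

\subsection{One section}

Given $v,w,\alpha\in\D$, put $y=M_v(w)$ and define $\gamma\in(0,1]$ by
\begin{equation}\label{gamma}
1-|y|^2=\frac{\gamma|1-\alpha|^2}{|1-\gamma\alpha|^2}.
\end{equation}
The right side increases strictly from $0$ to $1$, because $1/\gamma+\gamma|\alpha|^2$ decreases. Hence $\gamma$ is a continuous function of $(v,w,\alpha)$. We call
\[
\Theta(\zeta)=M_v^{-1}\Big(\frac{y(1-\gamma\alpha)\zeta}{1-\gamma\alpha\zeta}\Big)
\]
the \emph{section} with center $\Theta(0)=v$, input $\Theta(1)=w$ and output $T_{v,\alpha}(w):=\Theta(-1)$. We also use the half-plane variable $\xi=(1+\zeta)/(1-\zeta)$. In it the center, input and output are attained at $1$, $\infty$ and $0$.

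For $0\le\nu\le1$, let $\alpha(\nu)=ik$, where $k\in[0,\frac12]$ and $2k/(1+k^2)=4\nu/5$.

\begin{proposition}\label{prop:section}
The function $\varphi(\xi)=(1+\Theta)/(1-\Theta)$ has degree at most one, and on the imaginary axis
\begin{equation}\label{R}
\re\varphi(\xi)=\re\varphi(\infty)\,R(\xi),\qquad R(\xi)=\frac{(\xi-q)(\xi+\bar q)}{(\xi-p)(\xi+\bar p)},\qquad q=\frac{1+\bar\alpha}{1-\bar\alpha}.
\end{equation}
Here $p$ is continuous in $(v,w,\alpha)$, $\re p>0$, and $-\bar p$ is the only possible pole of $\varphi$. In the coordinate $y=M_v(w)$, the map $T_{v,\alpha(\nu)}$ is the twist
\begin{equation}\label{twist}
y\mapsto e^{i\chi}y,\qquad \chi=\chi(|y|,\nu)=\pi-\arcsin\big(\tfrac45\nu(1-|y|^2)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $X=1-\gamma\alpha\zeta$ and $Y=y(1-\gamma\alpha)\zeta$. On $\T$ we have $|X|^2-|Y|^2=\gamma|1-\alpha\zeta|^2$, since the difference is constant and vanishes at $\zeta=1$ by \eqref{gamma}. Thus $|Y|<|X|$ on $\overline\D$. The denominator $(1-v)X-(1-\bar v)Y$ of $\varphi$ is therefore zero-free there, and on $\T$
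\[
\re\varphi=\frac{(1-|v|^2)\gamma|1-\alpha\zeta|^2}{|(1-v)X-(1-\bar v)Y|^2}.
\]
Passing to the variable $\xi$ gives \eqref{R}.

For $\alpha=ik$, the output has coordinate $-y(1-i\gamma k)/(1+i\gamma k)$, which is $y$ rotated by $\pi-2\arctan\gamma k$. By \eqref{gamma}, $\sin(2\arctan\gamma k)=(1-|y|^2)\,2k/(1+k^2)$.
\end{proof}

\subsection{Joining sections at different scales}

Identify $\D$ with the right half-plane by $z=(1-s)/(1+s)$. Let $n=2J$, and let $\delta\le J^{-2}$ be smaller than a suitable absolute constant. Put
\[
\xi_j=(s-i)/\delta^j,\qquad j=1,\dots,J .
\]
The node $z_0$ corresponds to $s=1$. For $1\le j\le J$, let $z_j$ be the point where $\xi_j=1$. The remaining nodes are the conjugates of these. Let $\zeta_j\in\T$ be the point where $\xi_j=i\sqrt\delta$.

Given $v_j,\alpha_j\in\D$, define the \emph{orbit}
\[
w_0=0,\qquad w_j=T_{v_j,\alpha_j}(w_{j-1}),
\]
and let $\varphi_j,R_j,p_j,q_j$ belong to the $j$th section.

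\begin{proposition}\label{prop:glue}
There is a real function $f=b/(2a)$ as in \eqref{ab}, with $f(0)=\frac12$, whose spectral zeros are the points $\xi_j=q_j$ and their conjugates, and whose values at the nodes are continuous in the $v_j,\alpha_j$. If all $v_j,w_j,\alpha_j$ have modulus at most $\frac34$, then its Schur function satisfies
\[
S(z_j)=v_j+O(\sqrt\delta),\qquad S(\zeta_j)=w_j+O(\sqrt\delta),
\]
with absolute constants.
\end{proposition}

\begin{proof}
Let $G(s)=\prod_jR_j(\xi_j)$ and $\Phi(s)=G(s)\overline{G(\bar s)}$. On the imaginary axis $\Phi$ is positive and even, and $\Phi(\infty)=1$. Let $F$ be $1$ plus the sum of the principal parts of $2\Phi$ in the left half-plane. Then $F$ is real, has degree at most $n$, and has real part $\Phi$ on the axis. The function $f=F/(2F(1))$ has the stated spectral zeros, and continuity follows from the Herglotz formula.

Under the additional hypothesis, $p_j$ and $q_j$ lie in a fixed compact subset of the open right half-plane. Hence $R_l(\xi)=R_l(0)(1+O(|\xi|))$ for small $\xi$, and $R_l(\xi)=1+O(1/|\xi|)$ for large $\xi$. Since $\varphi_1(\infty)=1$ and $\varphi_{l+1}(\infty)=\varphi_l(0)$, equation \eqref{R} gives $\prod_{l<j}R_l(0)=\re\varphi_j(\infty)$.

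At the point $\xi_j=-\bar p_j$ we have $\xi_l=-\delta^{j-l}\bar p_j$. So the factors of $\Phi$ other than $R_j$ have product $(1+O(\delta))\re\varphi_j(\infty)$ there. The principal part of $2\re\varphi_j(\infty)R_j$ at this point is $\varphi_j-\varphi_j(\infty)$. Consequently
\[
F(s)=1+\sum_{l=1}^J(1+O(\delta))\big(\varphi_l(\xi_l)-\varphi_l(\infty)\big)+\text{the conjugate principal parts}.
\]
Evaluate this where $\re\xi_j\ge0$ and $\sqrt\delta\le|\xi_j|\le1$. The terms with $l<j$ telescope to $\varphi_j(\infty)-1+O(J\delta)$. The terms with $l>j$ and the conjugate parts sum to $O(\sqrt\delta)$. Also $F(1)=1+O(\delta)$ and $J\delta\le\sqrt\delta$. Thus $2f=\varphi_j(\xi_j)+O(\sqrt\delta)$, and both estimates follow.
\end{proof}

\subsection{The examples}

Let $\Psi^\nu$ be the numerator for which every $\alpha_j$ equals $\alpha(\nu)$. We prescribe $\Psi=\Psi^1$, so the spectral zeros are the points $\xi_j=(3-4i)/5$ and their conjugates.

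At $\xi_j=i\omega$, the $j$th factor of $\Psi^\nu$ is $1+\frac{8\nu}{5}\omega/(1+\omega^2)$, and the conjugate factors are similar. At any frequency, at most one of the $n$ factors has $\sqrt\delta<|\omega|<1/\sqrt\delta$, and the others multiply to $1+O(\sqrt\delta)$. For small $\delta$, therefore,
\begin{equation}\label{psinu}
\tfrac16\le\Psi\le2,\qquad 1-\nu+\nu\Psi=(1+O(\sqrt\delta))\Psi^\nu .
\end{equation}

In the half-plane, $1-[s,s']^2=4\re s\re s'/|s+\bar s'|^2$. Summing geometric series shows that, for small $\delta$,
\begin{equation}\label{sep}
\prod_{l\ne j}[z_l,z_j]\ge\tfrac12\qquad\text{for every }j .
\end{equation}
The same holds for the spectral zeros of each $\Psi^\nu$. By Carleson's theorem \cite[Ch.~VII]{Garnett}, there is an absolute rational constant $d\in(0,\frac1{10}]$ such that, under \eqref{sep}, any values of modulus at most $d$ have an analytic interpolant bounded by $\frac12$.

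Put $N_0=\lceil100\pi/d^2\rceil$. For $m\ge1$ let $J=mN_0$, and split $1,\dots,J$ into $m$ consecutive blocks of length $N_0$. The data are
\[
S(0)=0,\qquad S(z_j)=S(\bar z_j)=\begin{cases}d,&j\text{ in an odd block},\\0,&j\text{ in an even block}.\end{cases}
\]
An interpolant with $|S|\le\frac12$ has $2\re f\ge\frac13$, so $\mu\ge\frac13$. Finally, let $\delta$ be the largest power of $\frac14$ not exceeding $\min(\delta_0,J^{-2})$, where the absolute constant $\delta_0$ is chosen in the next proof.

\section{Main theorems}\label{sec:main}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eta>0$ and $N_0$ with the following property. For every $m\ge1$ there is a real problem of degree $n=2mN_0$, with distinct nodes, $\mu\ge\frac13$ and $\frac16\le\Psi\le2$, whose nodes, values and spectral zeros are Gaussian rationals of $O(n\log n)$ bits each. There are also $m$ points $\zeta^{(k)}\in\T$ such that, if a curve follows {\rm(A)} or {\rm(B)} with tolerance $\eta$, then for every $\epsilon\in\{-1,1\}^m$ some $t$ satisfies
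\begin{equation}\label{signs}
\epsilon_k\im S_t(\zeta^{(k)})\ge c,\qquad k=1,\dots,m .
\end{equation}
In particular, $t\mapsto S_t$ has length at least $2c(2^m-1)$ in $H^\infty$. If the curve consists of arcs on which the coefficients of $(a_t,b_t)$ are, up to a common factor, polynomials in $t$ of degree at most $r$, then there are at least $2^m/(2rm+1)$ arcs.
\end{theorem}

\begin{proof}
Take the problem just constructed, with $\zeta^{(k)}=\zeta_{kN_0}$. Put
\begin{align*}
&\lambda_0=0.9, && D(t)=\lambda(t)d, && \nu(t)=1 &&\text{in case (A)},\\
&\lambda_0=1-d^2/10, && D(t)=d, && \nu(t)=\lambda(t) &&\text{in case (B)}.
\end{align*}
After discarding an initial part of the curve and reparameterizing, we may assume that $\lambda$ maps $[0,1]$ onto $[\lambda_0,1]$. The \emph{nominal center} $o_k(t)$ is $D(t)$ for odd $k$ and $0$ for even $k$. Let $\mathcal I=[0.9d,d]$, so that $D(t)\in\mathcal I$.

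\emph{Step 1: the spectral zeros along the curve.} By \eqref{tol} and \eqref{psinu},
\[
\frac{\re(b_t\bar a_t)}{\rho_t^2|\tau|^2\Psi^{\nu(t)}}=1+g,\qquad |g|\le\eta_1:=\eta+O(\sqrt\delta)\quad\text{on }\T .
\]
Regard $g$ as a rational function, and let $B_1$ be the Blaschke product of the spectral zeros of $\Psi^{\nu(t)}$. Then $B_1g$ is analytic in $\D$ and bounded by $\eta_1$. By \eqref{sep} for these zeros and the Schwarz--Pick lemma, $|B_1|>\eta_1$ on the pseudohyperbolic circle of radius $5\eta_1$ about each zero, provided $\eta_1$ is small. By Rouch\'e's theorem, $B_1(1+g)$ has exactly one zero inside each circle. These are the $n$ spectral zeros of $(a_t,b_t)$. They are thus described by continuous parameters $\alpha_j(t)=\alpha(\nu(t))+O(\eta_1)$.

\emph{Step 2: a continuum of orbits.} Let $e\in\mathbb C^J$ with $\max|e_j|\le\eta$. Apply Proposition~\ref{prop:glue} with $v_j=S_t(z_j)+e_j$ and $\alpha_j=\alpha_j(t)$. This gives an orbit $w_j(t,e)$ and a Schur function $S_{t,e}$. Let $E_j(t,e)$ be the nearest point to $v_j-S_{t,e}(z_j)$ in the closed disc of radius $\eta$.

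Browder's theorem \cite{Browder} says that, for a continuous family of self-maps of a compact convex set in Euclidean space indexed by $t\in[0,1]$, the set of pairs $(t,\text{fixed point})$ has a component that projects onto $[0,1]$. We thus obtain a compact connected set $\mathcal C_0$ of pairs $(t,e)$, on which $e=E(t,e)$ and $t$ takes every value.

Suppose that all $|w_j|\le\frac34$ at some point of $\mathcal C_0$. If $\delta_0$ is small relative to $\eta$, Proposition~\ref{prop:glue} gives $|v_j-S_{t,e}(z_j)|<\eta$. The equation $e=E$ then says that $S_{t,e}(z_j)=S_t(z_j)$. The two functions have the same data and spectral zeros, so by uniqueness
\begin{equation}\label{shadow}
S_t=S_{t,e},\qquad S_t(\zeta_j)=w_j+O(\sqrt\delta).
\end{equation}

\emph{Step 3: choice of constants.} Consider two real centers at distance $D\in\mathcal I$, and the circle of radius $\varrho\in\mathcal I$ about the first. Distances here are pseudohyperbolic. The two real points of this circle are at distances
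\begin{equation}\label{ends}
\frac{|\varrho-D|}{1-\varrho D}<0.2d\qquad\text{and}\qquad\frac{\varrho+D}{1+\varrho D}>1.7d
\end{equation}
from the second center. Take the centers to be $0$ and $D$, in either order. By compactness there is $c>0$ such that $|\im w|\ge3c$ at every point of such a circle whose distance from the second center lies in $[0.8d,1.1d]$.

Next choose $\eta$, and then $\delta_0$, small enough for the following to hold. If the input of block $k$ is within distance $d$ of $o_k$, then the orbit in that block stays within $\min(c,d/20)$, in both the Euclidean and the pseudohyperbolic distance, of the iterates of that input under $T_{o_k,\alpha(\nu)}$. This is possible by uniform continuity, because a block has the fixed length $N_0$. We also make the error in \eqref{shadow} at most $c$.

\emph{Step 4: the horseshoe.} We need one topological fact. If a continuous real function on a compact connected metric space takes all values in $[x_1,x_2]$, then it maps some compact connected subset exactly onto $[x_1,x_2]$. Indeed, otherwise no component of the preimage meets both end fibers. The preimage then splits into two disjoint compact sets separating those fibers, and this disconnects the space.

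Fix $\epsilon$, and put $y_k=M_{o_{k+1}}(w_{kN_0})$. We construct compact connected sets $\mathcal C_0\supset\dots\supset\mathcal C_m$ such that, on $\mathcal C_k$:
\begin{itemize}
\item[(i)] $|w_j|\le\frac34$ for $j\le kN_0$, and $\epsilon_l\im w_{lN_0}\ge2c$ for $1\le l\le k$;
\item[(ii)] $|y_k|\in\mathcal I$, and $\nu(1-|y_k|^2)$ varies by at least $0.09d^2$.
\end{itemize}
For $k=0$ we have $y_0=-D$. The variation is $0.19d^2$ in case (A) and $d^2(1-d^2)/10$ in case (B), as required.

Given $\mathcal C_k$, let $\hat w$ be the image of $w_{kN_0}$ under $N_0$ iterations of $T_{o_{k+1},\alpha(\nu)}$. The nonzero number $y_k$ stays in one closed half-plane, so it has a continuous argument that varies by at most $\pi$. By \eqref{twist}, $M_{o_{k+1}}(\hat w)$ has modulus $|y_k|$ and the continuous argument $\arg y_k+N_0\chi$. By (ii), $\chi$ varies by at least $d^2/20$, so this argument varies by at least $4\pi$.

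Pass to a compact connected subset on which the argument covers exactly an interval $[j\pi,(j+1)\pi]$, with the parity of $j$ chosen so that $\epsilon_{k+1}\im\hat w\ge0$. By \eqref{ends} and Step 3, $|y_{k+1}|$ takes values on both sides of $\mathcal I$ there. Let $\mathcal C_{k+1}$ be a further compact connected subset that $|y_{k+1}|$ maps onto $\mathcal I$. On it, $[o_{k+2},\hat w]\in[0.8d,1.1d]$. Hence $\epsilon_{k+1}\im\hat w\ge3c$, and (i) follows from Step 3. The variation in (ii) is at least
\[
(1-d^2/10)(1-0.81d^2)-(1-d^2)\ge0.09d^2 .
\]
This completes the induction. At any point of $\mathcal C_m$, (i) and \eqref{shadow} give \eqref{signs}.

Functions with different sign patterns are at least $2c$ apart in $H^\infty$, which proves the length bound. The sign of $\im S_t(\zeta^{(k)})$ is that of $\im(b_t\bar a_t)(\zeta^{(k)})$. On one arc these are the signs of $m$ polynomials of degree at most $2r$, so the arc realizes at most $2rm+1$ strict sign patterns.
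\end{proof}

The next theorem shows that the difficulty lies in these paths, since the problem itself can be solved cheaply. An \emph{operation} is an exact real arithmetic operation, a comparison, or an evaluation of a square root, exponential, logarithm, or trigonometric or inverse trigonometric function.

\begin{theorem}\label{thm:upper}
Let $n\ge1$ and $0<\varepsilon<\frac12$. Suppose we are given the nodes, possibly repeated, the data, the coefficients of $|\sigma|^2$, and a number $\kappa\ge n+1$ such that
\[
1-|z_j|\ge1/\kappa,\qquad\mu\ge1/\kappa,\qquad1/\kappa\le\Psi\le\kappa\ \text{ on }\T .
\]
Let $f$ and $\rho$ be as in \eqref{ab}. A deterministic algorithm computes, in $n\log^{O(1)}(\kappa/\varepsilon)$ operations, polynomials $\tilde a,\tilde b$ of degree at most $n$ with $\tilde a$ zero-free in $\overline\D$, such that $\tilde f=\tilde b/(2\tilde a)$ satisfies all interpolation conditions exactly and
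\[
\|\tilde f-f\|_\infty\le\varepsilon,\qquad\Big|\frac{\re(\tilde b\,\overline{\tilde a})}{\rho^2|\sigma|^2}-1\Big|\le\varepsilon\ \text{ on }\T .
\]
In particular, $\re\tilde f>0$ on $\overline\D$. For a real problem, $\tilde a$ and $\tilde b$ are real.
\end{theorem}

\section{Solving CEE by a different homotopy}\label{sec:fast}

This section proves Theorem~\ref{thm:upper}. It is independent of the cascade construction and reuses some of its letters. We localize in frequency the dual functional of \cite{BGL}, add a barrier of equal strength on each small arc, and follow the resulting central path.

Write $L=\log(\kappa/\varepsilon)$, and let $\poly$ stand for $\kappa^{O(1)}$. Put $\beta=(\varepsilon/\kappa)^C$ and $\ell=\lceil C'\log(1/\beta)\rceil$, where $C$ and $C'$ are large absolute constants. Polynomial multiplication and division, multipoint evaluation, Hermite interpolation, summation of simple fractions and exponentiation of power series all have cost linear in their size, up to logarithmic factors \cite{BiniPan}. We use this freely.

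\subsection{A priori bounds}

Let $V=\re K$. It consists of the real trigonometric polynomials of degree at most $n$ divided by $|\tau|^2$. With $z=e^{i\theta}$, $g(\theta)=2B(z)/(1+z)$ and $\xi(\theta)=\tan(\theta/2)$, the orthogonal projection $\Pi$ onto $V$ has kernel
\begin{equation}\label{kernel}
k(\theta,\theta')=2\re\frac{1-B(z)\overline{B(z')}}{1-z\bar z'}-1=\frac{\im\big(g(\theta)\overline{g(\theta')}\big)}{\xi(\theta)-\xi(\theta')},\qquad k(\theta,\theta)=2|B'(z)|-1 .
\end{equation}
Since $|B'|\le2\kappa^2$ on $\T$, we have $|k|\le\poly$, and $\|h\|_\infty\le\poly\,\|h\|_2$ for $h$ in $K$ or $V$.

Let $f_0$ be the element of $K$ with the given data, found by Hermite interpolation. Put $\Phi_0=2\re f_0$ and $\Phi=2\re f$. Let $(h_a,h_b)$ be the positive multiple of $(a/\tau,b/\tau)$ with $\re(h_b\bar h_a)=\Psi$. Then $Q:=|h_a|^2$ belongs to $V$, and $\Phi=\Psi/Q$.

\begin{proposition}\label{prop:apriori}
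We have $\Pi\Phi=\Phi_0$. The functions $f_0$, $h_a$, $1/h_a$ and $h_b$ are bounded by $\poly$ on $\T$.
\end{proposition}

\begin{proof}
The difference $f-f_0$ lies in $BH^2$, which is orthogonal to both $K$ and $\bar K$ because $B(0)=0$. Hence $\Pi\Phi=\Phi_0$. Since $\Phi>0$ and $\int\Phi=1$, the bound on $k$ bounds $\Phi_0$, and hence $f_0$. By \eqref{mu}, $\mu\|h_a\|_2^2\le\int\Psi\le\kappa$. The function $h_b$ is the orthogonal projection of $2f_0h_a$ onto $K$, so it too is bounded by $\poly$. Finally, $|h_a|\ge\Psi/|h_b|$.
\end{proof}

\begin{proposition}\label{prop:mesh}
In $nL^{O(1)}$ operations one can divide $[-\pi,\pi]$ into $N=O(nL)$ intervals, called panels, of length at least $1/\poly$, such that on each panel every $v\in V$ is within $\poly\,2^{-\ell}\|v\|_2$ of a polynomial in $\theta$ of degree at most $\ell$. Moreover, every $h\in K$ is bounded by $\poly\,\|h\|_2$ within distance $1/(2\kappa^2)$ of $\T$.
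\end{proposition}

\begin{proof}
Let $\omega(\theta)=\sum_j|e^{i\theta}-z_j|^{-1}$. Then $1\le\omega\le\kappa^2$, $\int\omega=O(nL)$, and $1/\omega$ is $1$-Lipschitz. Each summand is within a constant factor of an explicit step function with $O(L)$ steps. Sorting the jumps gives a step function $\hat\omega$ with $\omega\le\hat\omega\le O(\omega)$. Cut $[-\pi,\pi]$ into panels $I$ with $\frac1{400}\le\int_I\hat\omega\,d\theta\le\frac1{200}$. Their number and lengths are as claimed. Also $|I|\,\omega(\theta)\le\frac1{100}$ for $\theta\in I$, since otherwise the Lipschitz bound would give $\int_I\omega\,d\theta\ge\frac1{101}$.

Let $|z-e^{i\theta}|\le1/(2\omega(\theta))$. The numbers $u_j=|z-e^{i\theta}|/|e^{i\theta}-z_j|$ sum to at most $\frac12$, so $\prod(1+u_j)/(1-u_j)\le4$. Hence each member
\[
\frac{\sqrt{1-|z_j|^2}}{1-\bar z_jz}\prod_{l<j}\frac{z-z_l}{1-\bar z_lz}
\]
of the standard orthonormal basis of $K$ is at most four times larger in modulus at $z$ than at $e^{i\theta}$. This gives $|h(z)|\le\poly\,\|h\|_2$.

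It follows that $v=\re h$ extends analytically in $\theta$, with bound $\poly\,\|v\|_2$, to the disc of radius $1/(4\omega)$ about the midpoint of a panel. That radius is at least $25|I|$, so the Taylor polynomial has the stated accuracy.
\end{proof}

\subsection{A convex program with low-rank coupling}

Let $\mathcal P$ be the space of real functions that are polynomials of degree at most $\ell$ on each panel. On each panel take $2\ell+1$ Chebyshev points with Fej\'er's quadrature weights, which are positive and exact to degree $2\ell$. Call the points $\theta_j$ and the weights $w_j$, normalized for the mean over $\T$. For $q\in\mathcal P$ put
\[
\Pi_0q=\sum_jw_jq(\theta_j)k(\cdot,\theta_j)\in V .
\]
For $v\in V$, the inner product $\langle\Pi_0q,v\rangle$ is the quadrature sum for $\int qv$. Proposition~\ref{prop:mesh} therefore gives $\|\Pi_0q-\Pi q\|_2\le\poly\,2^{-\ell}\|q\|_2$. Moreover,
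\[
\|\Pi_0q\|_2^2=\sum_{j,l}w_jw_l\,q(\theta_j)\,k(\theta_j,\theta_l)\,q(\theta_l).
\]

At the quadrature points, $|g|$ and the differences $|\xi(\theta_j)-\xi(\theta_l)|$, $j\ne l$, together with their reciprocals, are bounded by some $\Omega=(\kappa\ell)^{O(1)}$. The truncated trapezoidal rule for $1/x=\int_{\mathbb R}\exp(u-xe^u)\,du$ approximates $1/x$ on $[1/\Omega,\Omega]$ within $\beta'$ by $O(\log^2(\Omega/\beta'))$ terms $c_\nu e^{-s_\nu x}$ \cite{BM}. Use this in \eqref{kernel} for points in different panels. With $L^{O(1)}$ terms we get a symmetric kernel $\tilde k$ within $\beta^2/2$ of $k$ at all pairs of points. Define
\[
E(q)=(1+\beta^2)\|q\|_2^2-\sum_{j,l}w_jw_l\,q(\theta_j)\,\tilde k(\theta_j,\theta_l)\,q(\theta_l).
\]
For large $C'$,
\begin{equation}\label{E}
\|q-\Pi q\|_2^2\le E(q)\le\|q-\Pi q\|_2^2+2\beta^2\|q\|_2^2 .
\end{equation}

Parameterize the $i$th panel affinely by $\cos\phi\in[-1,1]$, and write
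\[
q=\sum_{j,l=0}^{\ell}(x_i)_{jl}\cos\big((j-l)\phi\big),\qquad 0<x_i<RI ,
\]
where $x_i$ is a real symmetric matrix and $R=\poly$ exceeds $\|Q\|_\infty+1$. Then $0<q\le(\ell+1)R$. Conversely, every polynomial of degree at most $\ell$ with $0<q<R$ on the panel has this form. To see this, apply the Fej\'er--Riesz theorem to $q$ minus a small constant, add a multiple of the identity, and note that $\operatorname{tr}x_i$ is the mean of $q$ over $\phi$.

Let $\hat\Phi_0$ and $\hat\Psi$ be the panelwise polynomial interpolants of $\Phi_0$ and $\Psi$ at the $\theta_j$. Their errors are at most $(\kappa\ell)^{O(1)}2^{-\ell}$, so $1/(2\kappa)\le\hat\Psi\le2\kappa$. For $x=(x_1,\dots,x_N)$ define the convex function
\[
F(x)=\beta^{-1}E(q)+\int(\hat\Phi_0q-\hat\Psi\log q)=\tfrac12x^\top H_0x+\sum_iF_i(x_i),
\]
where $F_i$ is the part of the integral over the $i$th panel.

\begin{proposition}\label{prop:opt}
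If $F(x)\le\inf F+\beta$, then $\|\Pi_0q-Q\|_\infty\le\poly\sqrt\beta$.
\end{proposition}

\begin{proof}
Let $\varpi(u)=u-1-\log u$ and $F_*=\int\hat\Psi(1-\log Q)$. Then
\[
F(x)-F_*=\int\hat\Psi\,\varpi(q/Q)+\int(\Phi_0-\Phi)q+\beta^{-1}E(q)+O(\beta).
\]
By Proposition~\ref{prop:apriori}, the second integral has modulus at most $\poly\,\|q-\Pi q\|_2$. By \eqref{E}, its sum with $\beta^{-1}E(q)$ is at least $-\poly\,\beta$. On the other hand, taking for $q$ a panelwise approximation of $Q$ within $\beta$ shows that $\inf F\le F_*+\poly\,\beta$.

The hypothesis therefore gives $\int\hat\Psi\,\varpi(q/Q)\le\poly\,\beta$. Since $\varpi(u)\ge(\sqrt u-1)^2$, we get $\|\sqrt q-\sqrt Q\|_2\le\poly\sqrt\beta$, and so $\|q-Q\|_1\le\poly\sqrt\beta$. Now use $\Pi Q=Q$, $|k|\le\poly$ and the estimate for $\Pi_0-\Pi$.
\end{proof}

Arrange the panels in a balanced binary tree whose vertices are runs $I$ of consecutive indices. A symmetric block matrix $H$ has \emph{nested rank $r$} if its diagonal blocks have size at most $r$ and there are matrices $U_I$ with $r$ columns such that, for the children $I_1,I_2$ of each $I$,
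\begin{equation}\label{nested}
H_{I_1I_2}=U_{I_1}C_IU_{I_2}^\top,\qquad U_I=\begin{bmatrix}U_{I_1}R_{I_1}\\U_{I_2}R_{I_2}\end{bmatrix}.
\end{equation}
Only the $r\times r$ matrices $C_I,R_I$ and the blocks $H_{ii},U_i$ at the leaves are stored.

The matrix $H_0\ge0$ has nested rank $L^{O(1)}$. Indeed, let $\xi_-$ and $\xi_+$ be the extreme values of $\xi(\theta_j)$ in the run $I$. Let $U_I^\top x_I$ list, for all $\nu$, the real and imaginary parts of
\[
\sum_{\theta_j\text{ in }I}w_jq(\theta_j)g(\theta_j)\,e^{-s_\nu|\xi(\theta_j)-\xi_\pm|}.
\]
These sums for a parent are linear in those for its children, and the interaction of two siblings is bilinear in them. The representation is built in $nL^{O(1)}$ operations.

\subsection{The corrector}

A convex function $\psi$ with positive definite Hessian, tending to infinity at the boundary of its domain, is \emph{self-concordant} if $|D^3\psi(x)[\Delta,\Delta,\Delta]|\le2\|\Delta\|_x^3$. Here $\|\Delta\|_x^2=\Delta^\top\nabla^2\psi(x)\Delta$, and $\|\cdot\|_x^*$ is the dual norm. We recall from \cite{NN} that if $b=\|\Delta\|_x<1$, then $x+\Delta$ is in the domain, the norms at $x$ and $x+\Delta$ agree within the factor $1/(1-b)$, and
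\begin{equation}\label{sc}
\|\nabla\psi(x+\Delta)-\nabla\psi(x)-\nabla^2\psi(x)\Delta\|_x^*\le b^2/(1-b).
\end{equation}
Also, $\|\nabla\psi(x)\|_x^*\le\frac12$ implies $\psi(x)\le\min\psi+1$.

\begin{proposition}\label{prop:center}
Let $H\ge0$ have $N\ge2$ blocks and nested rank $r$, and let $\psi_1,\dots,\psi_N$ be self-concordant. Put
\[
e_i=(Hx)_i+\nabla\psi_i(x_i),\qquad\gamma_i=\|e_i\|_{x_i}^*,\qquad\vartheta=10^{-3}.
\]
From a point with $\max\gamma_i\le\vartheta$ one can compute a point with $\max\gamma_i\le\vartheta/2$. This takes $N(r\log N)^{O(1)}$ operations and $O(N\log^3N)$ evaluations of a single pair $(\nabla\psi_i,\nabla^2\psi_i)$, each with accuracy of order $1/\log N$ in the local norm.
\end{proposition}

\begin{proof}
Let $\Lambda=12\log(10N)/\vartheta$ and $\eta=1/(100\Lambda)$. Before each step we shall have stored $D_i$ and $\bar e_i$ with
\begin{equation}\label{inv}
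(1-\eta)\nabla^2\psi_i(x_i)\le D_i\le(1+\eta)\nabla^2\psi_i(x_i),\qquad\|\bar e_i-e_i\|_{x_i}^*\le\eta .
\end{equation}

\emph{The steps.} Let $\bar\gamma_i=\|\bar e_i\|_{D_i^{-1}}$. Assume inductively that all $\gamma_i\le2\vartheta$, so that $|\bar\gamma_i-\gamma_i|\le2\eta$. If $\max\bar\gamma_i<\vartheta/3$, we are done. Otherwise put $\bar w_i=e^{\Lambda\bar\gamma_i}$ and $\delta_i=-\bar w_i\bar e_i/\bar\gamma_i$ when $\bar\gamma_i\ge\vartheta/4$, and let both be zero for the other $i$. With $W=\|\bar w\|_2$ and $D=\operatorname{diag}(D_i)$, move by
\[
\Delta=(\eta/W)(H+D)^{-1}\delta .
\]
Since $H\ge0$ and $\|\delta\|_{D^{-1}}=W$, we have $\|\Delta\|_D\le\eta$. Put $a_i=\eta\bar w_i/W$ and $b_i=\|\Delta_i\|_{x_i}$, so that $\|a\|_2=\eta$ and $\|b\|_2\le2\eta$.

The new residual is
\[
e_i+(\eta/W)\delta_i+\big(\nabla\psi_i(x_i+\Delta_i)-\nabla\psi_i(x_i)-D_i\Delta_i\big).
\]
If $\delta_i\neq0$, the first two terms equal $(1-a_i/\bar\gamma_i)e_i+(a_i/\bar\gamma_i)(e_i-\bar e_i)$. In all cases their norm is at most $\gamma_i-0.9a_i$. The last term has norm at most $5\eta b_i$, by \eqref{sc} and \eqref{inv}. Allowing for the change of norm, the new value of $\gamma_i$ is at most $\gamma_i+u_i$, where
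\[
u_i=-0.9a_i+7\vartheta b_i,\qquad\|u\|_2\le\eta .
\]

Let $w_i=e^{\Lambda\gamma_i}$. Since $W\ge e^{\Lambda\vartheta/3}$, we have $\|w\|_2\le e^{0.02}(W+\sqrt Ne^{\Lambda\vartheta/4})\le1.13W$. Hence $\sum w_ia_i\ge e^{-0.02}\eta W\ge0.86\eta\|w\|_2$. The change in $\sum w_i$ is therefore at most
\[
\Lambda\sum w_iu_i+\Lambda^2\sum w_iu_i^2\le\Lambda\eta\|w\|_2(-0.77+14\vartheta+0.01)\le-\frac{\sum w_i}{200\sqrt N}.
\]
The sum starts at no more than $Ne^{\Lambda\vartheta}$ and is always at least $N$. So $\gamma_i\le2\vartheta$ persists, and there are $O(\sqrt N\log N)$ steps.

\emph{Representing a step on the tree.} Writing out every step would cost too much. For a vertex $I$ and $\pi=(\pi^0,\omega)\in\mathbb R^{1+r}$, put
\[
Z_I=(H_{II}+D_I)^{-1}\begin{bmatrix}\delta_I&U_I\end{bmatrix},\qquad Y_I=U_I^\top Z_I,\qquad
|\pi|_I^2=\|Z_I\pi\|_{D_I}^2+(\pi^0)^2\|\delta_I\|_{D_I^{-1}}^2 .
\]
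By \eqref{nested}, the restrictions of $Z_I\pi$ to the children are $Z_{I_k}(\pi^0,\omega_k)$, where
\[
\omega_1=R_{I_1}\omega-C_IY_{I_2}(\pi^0,\omega_2),\qquad\omega_2=R_{I_2}\omega-C_I^\top Y_{I_1}(\pi^0,\omega_1).
\]
This linear system is nonsingular. Indeed, a solution for $\pi=0$ gives a null vector of $H_{II}+D_I$. That vector is zero, and then the equations give $\omega_1=\omega_2=0$. Write $(\pi^0,\omega_k)=T_k\pi$. Then
\[
Y_I=\sum_kR_{I_k}^\top Y_{I_k}T_k,\qquad|\pi|_I^2=\sum_k|T_k\pi|_{I_k}^2 .
\]
At each vertex we store $Y_I$, $T_1$, $T_2$, the matrix of $|\cdot|_I^2$, $\sum_{i\in I}\bar w_i^2$ and $\max_{i\in I}\bar\gamma_i$. All are computed from the children in $r^{O(1)}$ operations.

Each vertex also holds a pending vector $\pi_I$, initially zero. Each leaf holds the values $\hat x_i,\hat s_i$ of $x_i,(Hx)_i$ at its last evaluation, the initial product $Hx$ being computed from \eqref{nested}. We maintain
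\begin{equation}\label{lazy}
x_i=\hat x_i+\sum_{I\ni i}(Z_I\pi_I)_i,\qquad(Hx)_i=\hat s_i+\sum_{I\ni i}\big(\pi_I^0\delta_i-D_i(Z_I\pi_I)_i\big).
\end{equation}
There are three actions, and each preserves \eqref{lazy}.
\begin{itemize}
\item A \emph{step} adds $(\eta/W,0)$ at the root.
\item A \emph{push} at $I$ adds $T_k\pi_I$ to the children and clears $\pi_I$.
\item A \emph{refresh} of leaf $i$ pushes its ancestors from the root down and absorbs $\pi_i$ into $\hat x_i,\hat s_i$. It then evaluates $D_i,\bar e_i$ with accuracy $\eta/4$, and recomputes the stored data at the leaf and its ancestors.
\end{itemize}
Let $h=O(\log N)$ be the number of levels. After each step, as long as some $|\pi_I|_I>\eta/(20h)$, push $I$, or refresh it if it is a leaf. Only vertices whose pending vectors have changed need testing. At the end, \eqref{lazy} gives $\|x_i-\hat x_i\|_{D_i}\le\eta/20$ and $\|(Hx)_i-\hat s_i\|_{D_i^{-1}}\le\eta/10$. By self-concordance, \eqref{inv} holds again.

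\emph{The cost.} The contribution of a given step passes through each vertex once. While it is held at $I$ or above, no leaf below $I$ has been refreshed since that step, so $D_I$ and $\delta_I$ are unchanged. Its seminorm at $I$ is therefore $(\|\Delta_I\|_{D_I}^2+\|a_I\|_2^2)^{1/2}$, evaluated at the time of the step. By the Cauchy--Schwarz inequality, these numbers sum to at most $\sqrt{2N}\eta$ over one level. Their total over all levels and steps is $O(hN)$.

By the triangle inequality, each violation of the threshold uses up at least $\eta/(20h)$ of this total. Hence there are $O(Nh^2/\eta)=O(N\log^3N)$ violations. Each costs $hr^{O(1)}$ operations and at most one evaluation. A final push of all vertices recovers $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{The path.} Let $\phi_i(x_i)=-\log\det x_i-\log\det(RI-x_i)$. It is self-concordant, and its gradient has dual norm at most $\sqrt\nu$, where now $\nu=2(\ell+1)$ \cite{NN}. We follow the minimizers of $tF+\sum\phi_i$, using Proposition~\ref{prop:center} with $H=tH_0$ and $\psi_i=tF_i+\phi_i$.

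Let $\Delta$ be a direction in the $i$th block, $p$ its polynomial, and $\|\Delta\|_\phi$ its norm for the Hessian of $\phi_i$. Since $\pm\Delta\le\|\Delta\|_\phi\,x_i$, we have $|p|\le\|\Delta\|_\phi\,q$ on the panel. Hence
\[
|D^3F_i[\Delta,\Delta,\Delta]|\le2\int_{\rm panel}\hat\Psi\,|p/q|^3\le2\|\Delta\|_\phi\,D^2F_i[\Delta,\Delta].
\]
It follows that $\psi_i$ is self-concordant for every $t>0$.

Start at $x_i=\frac R2I$, where $\nabla\phi_i=0$. For $t=(\beta/\kappa\ell)^{O(1)}$, all $\gamma_i\le\vartheta/2$. Replacing $t$ by $(1+u)t$ changes $e_i$ to $(1+u)e_i-u\nabla\phi_i$ and does not increase dual norms. With $u=\vartheta/(4\sqrt\nu)$ we get $\max\gamma_i\le\vartheta$, and Proposition~\ref{prop:center} restores the bound $\vartheta/2$. After $L^{O(1)}$ rounds, $t\ge N(2+2\nu)/\beta$.

We claim that then $F(x)\le\inf F+\beta$. Let $G_i(y_i)=(Hx)_i^\top y_i+tF_i(y_i)$. The gradient of $G_i+\phi_i$ at $x_i$ is $e_i$, so $x_i$ minimizes this function within $1$. For any feasible $y$, we have $\phi_i(\frac12(x_i+y_i))\le\phi_i(x_i)+\nu\log2$. Comparing with this midpoint gives $G_i(x_i)-G_i(y_i)\le2+2\nu$. Since $H\ge0$, summing gives $t(F(x)-F(y))\le N(2+2\nu)$, as claimed.

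\emph{The local evaluations.} We need a quadrature rule, depending on $q$, for $\hat\Psi p/q$ and $\hat\Psi(p/q)^2$ on a panel. Its error must be at most a small multiple of $1/(t\log N)$ for all $p$ of degree at most $\ell$ with $|p|\le q$.

Bisect the panel repeatedly. Accept an interval of half-length $s$ if the Taylor coefficients of $q$ at its midpoint satisfy $\sum_{j\ge1}|q_j|(4s)^j\le q_0/2$. This holds when no root of $q$ is within $12\ell s$ of the midpoint, so $O(\ell^2)$ intervals are rejected at each level. After $O(L)$ levels the remaining intervals can be dropped, since the integrands are bounded by $2\kappa$.

On an accepted interval $|p|\le3q_0/2$, and $|q|\ge q_0/2$ on the concentric disc of radius $4s$. By Bernstein's bound for the growth of polynomials, the integrands are at most $\kappa\,2^{O(\ell)}$ on that disc. Fej\'er's rule with $O(L)$ points is therefore accurate enough. Each evaluation costs $L^{O(1)}$ operations, and the whole path costs $nL^{O(1)}$.

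\emph{Spectral factorization.} By Proposition~\ref{prop:opt}, $\tilde Q=\Pi_0q$ is within $\poly\sqrt\beta$ of $Q$. For a real problem, replace it by its even part. By the first expression in \eqref{kernel}, the Laurent polynomial $A=|\tau|^2\tilde Q$ is obtained from two sums of simple fractions, expanded modulo $z^{n+1}$.

Let $\tilde h\in K$ be the outer factor of $\tilde Q$ with $\tilde h(0)>0$. The analytic function $\log(\tilde h/h_a)$ is real at $0$ and has real part at most $\poly\sqrt\beta$ in modulus. Its $L^2$ norm has a bound of the same form, and so $\|\tilde h-h_a\|_\infty\le\poly\sqrt\beta$. Write $\tau\tilde h/\tilde h(0)=\prod_{j=1}^n(1-\alpha_jz)$. Since $|\tilde h|\ge1/\poly$ on $\T$, the last assertion of Proposition~\ref{prop:mesh} and Cauchy's estimate give $|\alpha_j|\le1-1/\poly$.

For $k\ge1$, the Fourier coefficients of $zA'/A$ of index $k$ and $-k$ are $-p_k$ and $\bar p_k$, where $p_k=\sum_j\alpha_j^k$. Its discrete Fourier coefficients on $2^M$ roots of unity, with $M=O(L)$, therefore give $p_1,\dots,p_n$ within $\beta n^{-2}(4\kappa)^{-n}$.

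These coefficients can be computed without sampling. Put $A_0=A$ and $A_{l+1}(z^2)=A_l(z)A_l(-z)$, so that
\[
1/A_l(z)=A_l(-z)/A_{l+1}(z^2).
\]
Each $A_l$ has Laurent degree at most $n$. One polynomial multiplication gives the discrete coefficients of $1/A_l$ on $2^{M-l}$ points, for indices $|k|\le2n$, from those of $1/A_{l+1}$. For $l=M$ they all equal $1/A_M(1)$. A last multiplication by $zA'$ gives the approximations $\tilde p_k$.

Let $\tilde a=\exp(-\sum_{k\le n}\tilde p_kz^k/k)\bmod z^{n+1}$. When all $|p_k|\le n+1$, this series is majorized by $(1-z)^{-n-1}$, so its first $n$ nonconstant coefficients have partial derivatives at most $4^n$ in the $p_k$. Since $|\tau|\ge\kappa^{-n}$ on $\T$, we conclude that
\[
\|(\tilde a-a)/\tau\|_\infty\le\poly\sqrt\beta .
\]

\emph{The interpolant.} Let $\tilde b$ be the polynomial of degree at most $n$ that agrees with $2f_0\tilde a$ at the nodes, counting multiplicities. Then $(\tilde b-b)/\tau$ is the projection of $2f_0(\tilde a-a)/\tau$ onto $K$, so it too is bounded by $\poly\sqrt\beta$. By Proposition~\ref{prop:apriori}, $|a/\tau|$ and $\re(b\bar a)/|\tau|^2$ are at least $1/\poly$ on $\T$, while $|a/\tau|$ and $|b/\tau|$ are at most $\poly$. For large $C$, Rouch\'e's theorem shows that $\tilde a$ is zero-free in $\overline\D$. Thus $\tilde f$ interpolates exactly, and both error bounds hold. \qed

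\section{Some consequences for systems and control}\label{sec:compare}

\subsection{Predictor-corrector methods and tuning}

By \eqref{p2ab}, a straight segment in the variables $(Ph,\lambda)$ of \cite{CL18} is an arc of degree two. On the problems of Theorem~\ref{thm:lower}, a predictor-corrector polygon that stays within tolerance $\eta$ therefore has at least $2^m/(4m+1)$ segments. For the same problems one can take $\log\kappa=O(n\log n)$, so Theorem~\ref{thm:upper} needs only polynomially many operations in $n$ and $\log(1/\varepsilon)$.

Theorem~\ref{thm:lower} also applies to the exact path (A). It gives two parameters with $|\lambda-\lambda'|\le2^{-m}$ and $\|S_\lambda-S_{\lambda'}\|_\infty\ge2c$. In sensitivity shaping, scaling the data amounts to changing the $H^\infty$ level. With the spectral zeros held fixed, an exponentially small change of this level can thus alter the design by a fixed amount, although $\mu$ and $\Psi$ are bounded above and below by absolute constants.

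\subsection{Covariance extension}

Suppose that all nodes are at the origin. Let the Toeplitz matrix of $(1,c_1,\dots,c_n)$ be positive semidefinite, and let $\Psi_0\ge0$ be any trigonometric polynomial of degree at most $n$ with mean one, so that $\Psi_0\le n+1$. For the covariances $c_k/(1+\varepsilon)$ and a numerator proportional to $\Psi_0+\varepsilon$, Theorem~\ref{thm:upper} applies with $\kappa=O(n/\varepsilon)$. This nearby problem is therefore solved in $n\log^{O(1)}(n/\varepsilon)$ operations, with no condition number in the bound.

\subsection{Comparison with other methods}

The continuation methods of \cite{Enqvist,Nagamune,BLN,CL18,CL20} rest on smoothness of the path, and a related solver is analyzed in \cite{Zhu}. We know of no earlier lower bound on their number of steps, nor of a nearly linear bound for general spectral zeros. Theorem~\ref{thm:lower} is in the spirit of the lower bound for central paths in linear programming \cite{ABGJ}, although the mechanism is different. Horseshoes for alternating twists are classical \cite{Devaney}. What is added here is that they occur inside the interpolation equations.

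The exponential potential and the delayed updates in Proposition~\ref{prop:center} come from robust interior-point methods \cite{CLS,LSZ}. The closest results are the randomized nearly linear algorithms for programs of small treewidth \cite{DLY,GuSong}. Our corrector uses exact quadratic forms on the tree in place of their sketches. The use of exponential sums follows \cite{YR}, the format \eqref{nested} is that of \cite{CGP}, and Graeffe's iteration is used for spectral factorization in \cite{BFGM}.

Both theorems have limits. Theorem~\ref{thm:lower} uses nodes exponentially close to the circle. It says nothing about covariance extension or about methods that leave the tolerance region, and it is consistent with the good behavior observed on moderate problems. Theorem~\ref{thm:upper} counts exact operations, and its logarithmic exponent is large. We make no claim about bit complexity, floating-point stability or practical speed.

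\end{document}
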